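# Linear Oracles Force Shift-Invariant Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive filters of [Nem91, JN09, HJNO15, OHJN18] compete with a *linear oracle*: an unknown linear estimator that recovers the signal well at all nearby positions. Such an oracle exists when the signal is close to a low-dimensional shift-invariant subspace, that is, to the solution set of a short difference equation. We ask whether linear oracles can arise in any other way.

We prove that every linear estimator on a window is dominated by least squares on a single shift-invariant subspace. On every signal and at every noise level, the least-squares risk is at most an absolute constant times the risk of the given estimator, averaged over nearby shifts of the signal. Consequently, the Kolmogorov widths and the linear minimax risk of an arbitrary shift-invariant class are attained by exponential polynomials, up to absolute constants in error and dimension.

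For a two-sided filter of bandwidth $m$ and norm $\rho/\sqrt{2m+1}$, we obtain a subspace of the optimal dimension $O(\rho^2)$, under a growth condition on the signal. If the filter is only known to work over $k$ bandwidths, the best $s$-dimensional subspace leaves a relative error of order $(\rho^2/s)^{k/2}$, and this order is exact.

## 1 Introduction

A complex sequence $x\in\mathbb C(\mathbb Z)$ is to be recovered on the window $D_n=\{-n,\dots,n\}$ from observations

$$y_t=x_t+\sigma\zeta_t ,$$

where the real and imaginary parts of the $\zeta_t$ are independent standard Gaussians. In *full recovery* the estimator reads $y$ on $D_n$ only. In *partial recovery* it may read a larger window. We write $\|x\|_{n,2}$ for the $\ell_2$-norm over $D_n$, $\mathbb C_n(\mathbb Z)$ for the sequences supported on $D_n$, and $[\Delta x]_t=x_{t-1}$.

The approach to this problem developed in [Nem91, JN09, JN10, HJNO15] does not specify a class of signals. It assumes only that some linear filter works.

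**Definition 1.1** ([HJNO15, OHJN18])**.** Let $\rho\ge1$ and $\theta\ge0$. A signal $x$ is *$(m,n,\rho,\theta)$-simple*, with *oracle* $\phi\in\mathbb C_m(\mathbb Z)$, if

$$\|\phi\|_2\le\frac{\rho}{\sqrt{2m+1}},\qquad |x_t-[\phi*x]_t|\le\frac{\sigma\theta\rho}{\sqrt{2m+1}}\quad\text{for } t\in D_{m+n}.\tag{1}$$

Ostrovskii, Harchaoui, Juditsky and Nemirovski [OHJN18] improved the known risk bounds under a second hypothesis, which concerns the signal itself.

**Definition 1.2** ([OHJN18, Assumption 2.1])**.** A signal is *approximately shift-invariant*, with parameters $(s,\varkappa)$, if $x=x^{\mathcal S}+\varepsilon$, where $x^{\mathcal S}$ lies in a shift-invariant subspace $\mathcal S\subset\mathbb C(\mathbb Z)$ of dimension $s$, and $\|\Delta^\tau\varepsilon\|_{n,2}\le\varkappa\sigma$ for all $\tau\in D_m$.

Such a subspace is the solution set of a difference equation of order $s$, so it consists of exponential polynomials. By [OHJN18, Proposition 3.3], it is reproduced by a filter with $\rho=\sqrt{2s}$ that depends on the subspace alone. Ostrovskii [Ost24] later found such a filter with near-optimal Fourier norms.

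These results lead from subspaces to oracles. In the other direction, [OHJN18] only observes that the known examples of simple signals all come from difference equations. This suggests the following question.

> *Given a linear estimator, is there one shift-invariant subspace, with dimension comparable to the variance of the estimator, that captures every signal whose shifts the estimator recovers well?*

The closest results we know concern approximation of a single sequence by exponential sums. On a half-line this is the theory of Adamyan, Arov and Krein [AAK71]. For finite windows, Beylkin and Monzón [BM05] gave a numerical method, and [KLM+23, KMS25] proved bounds for positive semidefinite Toeplitz and Hankel matrices, with logarithmic losses in the rank and an error term proportional to the norm of the matrix. In all these works the frequencies are fitted to the given sequence. Our question requires them to be fixed before the signal is chosen.

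The question is also a quantitative version of the description of finite-dimensional translation-invariant spaces [AK64]. Stability of that description is known on amenable groups, for errors measured over the whole group [Shu96]. The norm over a window is not shift-invariant, and this is the main difficulty (see Appendix C).

**Contributions.** We answer the question for both recovery tasks.

- For full recovery the answer is yes, with no assumption on the estimator or the signal (Theorems 2.1 and 2.2). Hence a shift-invariant class has small linear minimax risk if and only if it is close to one low-dimensional shift-invariant subspace (Corollary 2.1).
- For partial recovery by a two-sided filter, the answer is yes for signals that do not grow too fast (Theorem 3.1). It is no in general, and we find the exact order of the failure (Theorems 3.2 and 3.3).

**Organization of further sections.** Section 2 treats general linear estimators and Section 3 treats simple signals. The proofs are in Appendices A and B.

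### 1.1 Notation

**Constants and distances.** The letter $C$ denotes absolute constants, which may change from line to line. For a subspace $Y$ of $\mathbb C(\mathbb Z)$ or of $\mathbb C^{D_n}$, put

$$\operatorname{dist}_n(x,Y)=\min_{v\in Y}\|x-v\|_{n,2},\qquad \kappa_{m,n}=\sqrt{\frac{2n+1}{2m+1}} .$$

The condition in Definition 1.2 follows from $\operatorname{dist}_{m+n}(x,\mathcal S)\le\varkappa\sigma$, and it implies $\operatorname{dist}_n(x,\mathcal S)\le\varkappa\sigma$.

**Laurent polynomials.** We identify a finitely supported sequence $F$ with $F(z)=\sum_tF_tz^t$, and use the bilinear pairing $(F,x)=\sum_tF_tx_t$. With $\check\phi(z)=\phi(1/z)$,

$$(z^\tau F,x)=(F,\Delta^{-\tau}x),\qquad (F,\phi*x)=(\check\phi F,x).$$

We write $\mathcal P_L$ for the ordinary polynomials of degree at most $L$.

**Duality.** For a polynomial $q$ with $q(0)\ne0$, let $\mathcal S_q=\{x:(z^tq,x)=0\text{ for all }t\in\mathbb Z\}$. This subspace is shift-invariant, and its elements are parametrized by any $\deg q$ consecutive samples. A dimension count shows that its annihilator in $\mathbb C_n(\mathbb Z)$ consists of the multiples of $q$. Therefore

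$$\operatorname{dist}_n(x,\mathcal S_q)=\max\{|(F,x)|:\ F\in\mathbb C_n(\mathbb Z),\ q\mid F,\ \|F\|_2\le1\}.\tag{2}$$

## 2 Main results

**Preliminaries.** A linear estimator for full recovery is a square matrix $\Phi$ acting on restrictions to $D_n$. Its risk is

$$\operatorname{Risk}(\Phi,x):=\mathbb E\|x-\Phi y\|_{n,2}^2=\|(I-\Phi)x\|_{n,2}^2+2\sigma^2\|\Phi\|_F^2 .$$

Let $\Pi_{\mathcal S}$ be the orthogonal projector onto the restriction of $\mathcal S$ to $D_n$. Then $\operatorname{Risk}(\Pi_{\mathcal S},x)\le\operatorname{dist}_n^2(x,\mathcal S)+2\sigma^2\dim\mathcal S$.

### 2.1 Domination by a shift-invariant subspace

We begin with the geometric form of the result.

**Theorem 2.1.** *Let $0\le m\le n$, and let $Y\subset\mathbb C^{D_n}$ be any subspace of dimension $s$. There is a shift-invariant subspace $\mathcal S$, depending only on $Y$ and $m$, such that $\dim\mathcal S\le C\kappa_{m,n}^4s$ and, for every $x\in\mathbb C(\mathbb Z)$,*

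$$\operatorname{dist}_n^2(x,\mathcal S)\le\frac{C\kappa_{m,n}^4}{2m+1}\sum_{\tau\in D_m}\operatorname{dist}_n^2(\Delta^\tau x,Y).\tag{3}$$

Its statistical form is the following.

**Theorem 2.2.** *Let $0\le m\le n$, and let $\Phi$ be any linear estimator on $D_n$. There is a shift-invariant subspace $\mathcal S$, depending only on $\Phi$ and $m$, such that $\dim\mathcal S\le C\kappa_{m,n}^4\|\Phi\|_F^2$ and, for every $x\in\mathbb C(\mathbb Z)$ and every $\sigma\ge0$,*

$$\operatorname{Risk}(\Pi_{\mathcal S},x)\le\frac{C\kappa_{m,n}^4}{2m+1}\sum_{\tau\in D_m}\operatorname{Risk}(\Phi,\Delta^\tau x).\tag{4}$$

**Discussion of the results.** When $m\asymp n$, both theorems lose only absolute constants. There is no logarithmic factor and no term involving the size of $x$.

The proofs in [OHJN18] use Definition 1.2 through its consequence that all shifts $\Delta^\tau x$, $\tau\in D_m$, are close to one subspace of $\mathbb C^{D_n}$; see (54) there. Theorem 2.1 reverses this implication on the window $D_n$.

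Some dependence on $\kappa_{m,n}$ is necessary. Take $m=0$, and let $Y$ be spanned by the unit pulse at the origin. Then (3) forces some $v\in\mathcal S$ to equal this pulse on $D_n$. The matrix $[v_{a-b}]_{a,b=0}^n$ is the identity, so $\dim\mathcal S\ge n+1$. Thus the best exponent of $\kappa_{m,n}$ in the dimension bound lies between 2 and 4. We do not determine it, and our absolute constants are large.

### 2.2 Corollaries for shift-invariant classes

The Kolmogorov width of a class $\mathcal X$ on $D_n$ is

$$d_s(\mathcal X)=\inf_{\dim Y\le s}\ \sup_{x\in\mathcal X}\operatorname{dist}_n(x,Y).$$

Let $d_s^{\rm inv}(\mathcal X)$ be the same infimum, taken over shift-invariant subspaces only.

**Corollary 2.1.** *Let $\mathcal X\subset\mathbb C(\mathbb Z)$ be a nonempty set with $\Delta\mathcal X=\mathcal X$, and let $\sigma>0$.*

1. *For all $n$ and $s$, we have $d^{\rm inv}_{Cs}(\mathcal X)\le C\,d_s(\mathcal X)$.*
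2. *Least squares on a shift-invariant subspace attains the linear minimax risk up to a constant:*
$$\inf_{\mathcal S}\sup_{x\in\mathcal X}\operatorname{Risk}(\Pi_{\mathcal S},x)\le C\inf_\Phi\sup_{x\in\mathcal X}\operatorname{Risk}(\Phi,x).$$
3. *Suppose some linear estimator on $D_n$ has risk at most $\sigma^2R$ on $\mathcal X$. Then all $x\in\mathcal X$ satisfy Definition 1.2, for every $m\le n$, with a common subspace $\mathcal S$ and $s+\varkappa^2\le CR$.*

The class need not be convex, symmetric or bounded. The converse of the third claim is immediate, since $\Pi_{\mathcal S}$ has risk at most $\sigma^2(\varkappa^2+2s)$. So the linear minimax risk of a shift-invariant class has the order of the smallest $\sigma^2(s+\varkappa^2)$ achievable with a common subspace.

## 3 From simplicity to shift-invariance

A two-sided filter reads observations outside the window on which it reports, so Theorem 2.2 does not apply to it. The converse now depends on the length of the interval over which the filter works.

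### 3.1 Long range of invariance

**Theorem 3.1.** *Let $n\ge1$ and $\phi\in\mathbb C_n(\mathbb Z)$. There is a shift-invariant subspace $\mathcal S$, depending only on $\phi$ and $n$, such that $\dim\mathcal S\le C(2n+1)\|\phi\|_2^2$ and*

$$\operatorname{dist}_n^2(x,\mathcal S)\le C\sum_{t\in\mathbb Z}e^{-2|t|/n}\,|x_t-[\phi*x]_t|^2\tag{5}$$

*for every $x$ with $\sum_te^{-2|t|/n}|x_t|^2<\infty$.*

The dimension is optimal. Indeed, for $s\le n$, any $s$ distinct complex sinusoids are reproduced by a filter with $(2n+1)\|\phi\|_2^2\le2s$, and then (5) forces $\dim\mathcal S\ge s$.

**Corollary 3.1.** *Let $1\le m\le n$ and $k\ge1$. If $x$ is $(m,kn,\rho,\theta)$-simple with oracle $\phi$, then the subspace of Theorem 3.1 satisfies*

$$\dim\mathcal S\le C\kappa_{m,n}^2\rho^2,\qquad \operatorname{dist}_n(x,\mathcal S)\le C\rho\left(\kappa_{m,n}\sigma\theta+e^{-k}\|x\|_{kn+m,2}\right).$$

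Suppose $m\asymp n$ and $k$ exceeds the logarithm of the signal-to-noise ratio. Applied on $D_{m+n}$, the corollary shows that simplicity implies Definition 1.2 with $s=O(\rho^2)$ and $\varkappa=O((1+\theta)\rho)$. In this regime the additional hypothesis of [OHJN18] holds automatically.

### 3.2 Short range of invariance

When the filter works over a fixed number of bandwidths, a term proportional to the size of the signal remains. It decreases polynomially in the dimension.

**Theorem 3.2.** *Let $m,k\ge1$ and $s\ge4k\rho^2$ be integers, and let $\phi\in\mathbb C_m(\mathbb Z)$ satisfy the norm bound in (1). There is a shift-invariant subspace $\mathcal S$ with $\dim\mathcal S\le s$ such that every $(m,(k-1)m,\rho,\theta)$-simple signal with oracle $\phi$ satisfies*

$$\operatorname{dist}_m(x,\mathcal S)\le3\sigma\theta\rho+\left(\frac{k\rho^2}{s}\right)^{k/2}\|x\|_{(k+1)m,2}.\tag{6}$$

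The last term has the right order for each $k$, even if the subspace may depend on the signal.

**Theorem 3.3.** *For each $k\ge1$ there is $c_k>0$ with the following property. If $1\le\rho^2\le s\le c_km$, there is a signal $x$ that is $(m,n,\rho,0)$-simple for every $n$ and satisfies*

$$\operatorname{dist}_m(x,\mathcal S)\ge c_k\left(\frac{\rho^2}{s}\right)^{k/2}\|x\|_{(k+1)m,2}>0\tag{7}$$

*for every shift-invariant subspace $\mathcal S$ of dimension at most $s$.*

Multiplying this signal by a large number preserves simplicity. So simplicity with $\rho=1$ and $\theta=0$ does not imply Definition 1.2 with $n\ge m$, $s\le c_1m$ and any prescribed $\varkappa$.

**Remark 3.1.** The obstruction disappears if $x$ can be filtered from each side. Let $\phi^+$ and $\phi^-$ be supported on $\{0,\dots,n\}$ and $\{-n,\dots,0\}$. Suppose both have norm at most $\rho/\sqrt{n+1}$ and pointwise bias at most $\sigma\theta\rho/\sqrt{n+1}$ on $D_{2n}$. Using $\phi^+$ for $t\ge0$ and $\phi^-$ for $t<0$ defines an estimator on $D_n$ with $\|\Phi\|_F^2\le2\rho^2$. The noiseless case of (4) then gives $\dim\mathcal S\le C\rho^2$ and $\operatorname{dist}_n(x,\mathcal S)\le C\sigma\theta\rho$.

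## A Proof of the main results

By (2), Theorem 2.1 is a division problem. We must write every multiple of a low-degree polynomial $q$ as a controlled combination of shifted annihilators of $Y$.

The proof first solves a harder division problem, by triple products of annihilators, on some subspace of small codimension. This gives an integral inequality on that subspace. Lemma A.1 transfers the inequality to the multiples of one polynomial, and Skoda's theorem turns it back into a division. Passing from a power of an ideal to the ideal through an integral condition is the idea of the Briançon–Skoda theorem [BS74].

### A.1 Technical tools

**Division with bounds.** We use [Sko72, Théorème 1] in one variable, with Skoda's parameter $\alpha$ equal to 2. For a tuple $p=(p_1,\dots,p_d)$, write $|p|^2=\sum_i|p_i|^2$. Let $dA$ be area measure.

**Theorem A.1** (Skoda)**.** *Let $\psi$ be subharmonic on a domain $\Omega\subset\mathbb C$, and let $F,p_1,\dots,p_d$ be holomorphic on $\Omega$, with $d\ge2$. If the right-hand side below is finite, there are holomorphic $h_1,\dots,h_d$ such that $F=\sum_ip_ih_i$ and*

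$$\int_\Omega|h|^2|p|^{-4}e^{-\psi}\,dA\le2\int_\Omega|F|^2|p|^{-6}e^{-\psi}\,dA .$$

**Forms that are monotone under the shift.** The next lemma is a finite-degree relative of Pontryagin's invariant subspace theorem [Pon44]. Closely related statements for Hardy spaces appear in [FM80, TV94]. The proof uses the classical inertia argument for the Stein inequality.

**Lemma A.1.** *Let $H$ be a Hermitian form on $\mathcal P_L$ that is positive definite on a subspace of codimension at most $s$. Suppose that $H(zG)\ge H(G)$ for all $G\in\mathcal P_{L-1}$, or that $H(zG)\le H(G)$ for all such $G$. Then there is a polynomial $q$, with $q(0)\neq0$ and $\deg q\le s$, such that $H$ is positive definite on the multiples of $q$ in $\mathcal P_L$.*

*Proof.* The substitution $G\mapsto z^LG(1/z)$ exchanges the two cases, so we treat the first. Subtract $\epsilon\sum_t2^{-t}|G_t|^2$ from $H$. For all but finitely many small $\epsilon>0$, the new form has these properties:

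- it has $\nu\le s$ negative squares;
- it is nondegenerate on each subspace $z^j\mathcal P_{L-j}$, $0\le j\le L$;
- it satisfies $H(zG)>H(G)$ for $0\neq G\in\mathcal P_{L-1}$.

It suffices to treat this smaller form. We first find a nonzero $q$ with $\deg q\le\nu$, allowing $q(0)=0$. We use induction on $L$, starting with $q=1$ for the zero space $\mathcal P_{-1}$.

Let $v$ span the $H$-orthogonal complement of $z\mathcal P_{L-1}$. By nondegeneracy, $H(v)\ne0$.

If $H(v)<0$, the form $G\mapsto H(zG)$ on $\mathcal P_{L-1}$ has the same properties, with $\nu-1$ negative squares. Induction gives a polynomial $q'$, and we take $q=zq'$.

If $H(v)>0$, then $\nu\le L$. Define a linear map on $\mathcal P_L$ by

$$U(G+cz^L)=zG+\alpha cv,\qquad G\in\mathcal P_{L-1},\ c\in\mathbb C,$$

where $\alpha>0$. For $f=G+cz^L$,

$$H(Uf)-H(f)=\big[H(zG)-H(G+cz^L)\big]+\alpha^2|c|^2H(v).$$

The bracket is positive definite on the hyperplane $c=0$. Hence, for large $\alpha$, we have $H(Uf)>H(f)$ for all $f\ne0$.

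In particular, $U$ has no eigenvalue of modulus 1. Let $W_<$ and $W_>$ be its spectral subspaces inside and outside the unit circle. For $0\ne f\in W_<$,

$$H(f)<\lim_{j\to\infty}H(U^jf)=0,$$

so $\dim W_<\le\nu$. Iterating $U^{-1}$ on $W_>$ shows in the same way that $H$ is positive definite there.

Since $W_>$ has codimension at most $\nu$, it contains a nonzero $q\in\mathcal P_\nu$. Moreover $z^jq=U^jq\in W_>$ whenever $j+\deg q\le L$. So all multiples of $q$ lie in $W_>$, which completes the induction.

Finally, if $q(0)=0$, add a small constant to $q$. This keeps the degree, and positive definiteness is an open condition. ∎

**Products of subspaces.** If $V\subset\mathbb C_\ell(\mathbb Z)$ is a subspace, we call $p_1,\dots,p_d$ a *normalized basis* of $V$ when the $\sqrt{2\ell+1}\,p_i$ form an orthonormal basis. As in [OHJN18, Proposition 3.3] and [Ost24], dimension enters the next estimate through the trace of a projector.

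**Lemma A.2.** *Let $1\le\ell\le n$. Let $V\subset\mathbb C_\ell(\mathbb Z)$ and $W\subset\mathbb C_n(\mathbb Z)$ have codimensions $s_1$ and $s_2$, and let $(p_i)$ be a normalized basis of $V$. There is a subspace $W'\subset\mathbb C_n(\mathbb Z)$, of codimension at most $240(\kappa_{\ell,n}^2s_1+s_2)$, in which every $F$ can be written as*

$$F=\sum_ip_ig_i,\qquad g_i\in W,\qquad\sum_i\|g_i\|_2^2\le5\|F\|_2^2 .$$

*Proof.* Consider matrices $X=(X_{ab})$ with $a\in D_\ell$ and $b\in D_n$, under the Frobenius norm. The antidiagonal $a+b=t$ has length

$$\nu_t=\min(2\ell+1,\ n+\ell+1-|t|).$$

Define an isometry $E$ on $\mathbb C_{n+\ell}(\mathbb Z)$ by $(Ef)_{ab}=f_{a+b}/\sqrt{\nu_{a+b}}$. Its adjoint is $(E^*X)_t=\nu_t^{-1/2}\sum_{a+b=t}X_{ab}$.

Let $P$, $\Pi_1$ and $\Pi_2$ be the orthogonal projectors onto $V\otimes W$, $V^\perp$ and $W^\perp$. Then

$$I-P\preceq\Pi_1\otimes I+I\otimes\Pi_2 .$$

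Call the first and the last $\lfloor\nu_t/8\rfloor$ entries of each antidiagonal *outer*, and the remaining entries *inner*. Split $E=E_{\rm in}+E_{\rm out}$ accordingly, so that $\|E_{\rm out}\|_{\rm op}\le1/2$. The entries of one antidiagonal lie in distinct rows and distinct columns. Hence

$$\|(I-P)E_{\rm in}\|_F^2\le\sum_{(a,b)\ \rm inner}\frac{(\Pi_1)_{aa}+(\Pi_2)_{bb}}{\nu_{a+b}}.\tag{8}$$

We bound the sum of $1/\nu_{a+b}$ over the inner entries of one row or column. The antidiagonals of full length contribute at most $\kappa_{\ell,n}^2$ to a row and at most 1 to a column.

The shorter antidiagonals lie in two corners. The $i$-th row or column from such a corner meets them in their $i$-th entry. That entry can be inner only if the length $\nu$ satisfies $i\le\nu<8i$. So each corner contributes at most $\sum_{i\le\nu<8i}1/\nu\le7$.

Since $\operatorname{Tr}\Pi_j=s_j$, the right-hand side of (8) is at most $15S$, where $S=\kappa_{\ell,n}^2s_1+s_2$. Therefore $(I-P)E_{\rm in}$ has at most $240S$ singular values above $1/4$. It follows that $\|(I-P)Ef\|_F\le\frac34\|f\|_2$ on a subspace of codimension at most $240S$.

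Thus $\Gamma=E^*PE$ has at most $240S$ eigenvalues below $7/16$. Let $Z$ be the span of the eigenvectors for its other eigenvalues. For $f\in Z$, the matrix $X=PE(\Gamma|_Z)^{-1}f$ satisfies

$$X\in V\otimes W,\qquad E^*X=f,\qquad\|X\|_F^2\le\tfrac{16}{7}\|f\|_2^2 .$$

Let $W'$ consist of those $F\in\mathbb C_n(\mathbb Z)$ for which $f=(F_t/\sqrt{\nu_t})_t$ lies in $Z$. Write the corresponding $X$ as $\sum_ip_i\otimes g_i$ with $g_i\in W$. The identity $E^*X=f$ says that $F=\sum_ip_ig_i$. Since $\nu_t\ge\ell+1$ on $D_n$,

$$\sum_i\|g_i\|_2^2=(2\ell+1)\|X\|_F^2\le\frac{16}{7}\cdot\frac{2\ell+1}{\ell+1}\|F\|_2^2\le5\|F\|_2^2 .\qquad∎$$

### A.2 Division by a subspace of small codimension

**Proposition A.1.** *Let $1\le\ell\le n$, and let $V\subset\mathbb C_\ell(\mathbb Z)$ have codimension $s_1$ and normalized basis $p_1,\dots,p_d$. There is a polynomial $q$, with $q(0)\ne0$ and $\deg q\le Cs_1n/\ell$, such that every multiple $F\in\mathbb C_n(\mathbb Z)$ of $q$ can be written as*

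$$F=\sum_ip_ih_i,\qquad h_i\in\mathbb C_{n+6\ell}(\mathbb Z),\qquad\sum_i\|h_i\|_2^2\le\frac{Cn}{\ell}\|F\|_2^2 .$$

*Proof.* The claim is trivial if the degree bound permits $\deg q=2n+1$, because then only $F=0$ occurs. So we may assume that $d\ge2$ and that the subspace $W_3$ below is nonzero.

**Step 1°.** Start from $W_0=\mathbb C_n(\mathbb Z)$ and apply Lemma A.2 three times, with $W_{j+1}=W_j'$. The subspace $W_3$ has codimension $r\le Cs_1n/\ell$. Each $F\in W_3$ has a representation

$$F=\sum_{i,j,k}p_ip_jp_k\,g_{ijk},\qquad g_{ijk}\in\mathbb C_n(\mathbb Z),\qquad\sum_{i,j,k}\|g_{ijk}\|_2^2\le125\|F\|_2^2 .\tag{9}$$

**Step 2°.** Write $z=e^{u+i\omega}$, and define a measure on $\mathbb C\setminus\{0\}$ by

$$d\mu=|p(z)|^{-6}\,e^{-2(n+4\ell)|u|}\,du\,\frac{d\omega}{2\pi}.$$

For $F\in W_3$, (9) and Cauchy–Schwarz give $|F|^2\le|p|^6\sum|g_{ijk}|^2$ pointwise. Parseval's identity on each circle then gives

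$$\int|F|^2d\mu\le125\|F\|_2^2\int_{\mathbb R}e^{-8\ell|u|}du=\frac{125}{4\ell}\|F\|_2^2,\qquad F\in W_3 .\tag{10}$$

**Step 3°.** Let $q_0$ be the greatest common divisor of the $p_i$ among Laurent polynomials, normalized to be a polynomial with $q_0(0)\ne0$. By (9), $W_3$ lies in

$$\mathcal L=\{F=z^{-n}q_0^3G:\ G\in\mathcal P_L\},\qquad L=2n-3\deg q_0 .$$

Its codimension in $\mathcal L$ is $r-3\deg q_0$.

The integral $\int|F|^2d\mu$ is finite for all $F\in\mathcal L$. Indeed, $|F|^2|p|^{-6}$ extends continuously to $\mathbb C\setminus\{0\}$. As $|u|\to\infty$, we have $|F|=O(e^{n|u|})$ and $|p|^{-1}=O(e^{\ell|u|})$.

We may therefore define two Hermitian forms on $\mathcal P_L$:

$$H_1(G)=\frac{32}{\ell}\|F\|_2^2-\int_{|z|<1}|F|^2d\mu,\qquad H_2(G)=\frac{32}{\ell}\|F\|_2^2-\int_{|z|>1}|F|^2d\mu .$$

By (10), both are positive definite on the subspace corresponding to $W_3$. Multiplication by $z$ preserves $\|F\|_2$, so $H_1(zG)\ge H_1(G)$ and $H_2(zG)\le H_2(G)$.

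Lemma A.1 gives polynomials $q_1$ and $q_2$ for the two forms. Put $q=q_0^3q_1q_2$. Then $q(0)\ne0$, $\deg q\le2r$, and

$$\int|F|^2d\mu\le\frac{64}{\ell}\|F\|_2^2\qquad\text{whenever }F\in\mathbb C_n(\mathbb Z)\text{ and } q\mid F.\tag{11}$$

**Step 4°.** Fix such an $F$. Apply Theorem A.1 on $\mathbb C\setminus\{0\}$ with the subharmonic weight $\psi=2(n+4\ell)|u|+2u$, noting that $dA=e^{2u}du\,d\omega$. We obtain $F=\sum_ip_ih_i$, where the $h_i=\sum_{t\in\mathbb Z}h_{i,t}z^t$ are holomorphic.

Bessel's inequality gives

$$|p(z)|^2\le\frac1{2\ell+1}\sum_{t\in D_\ell}|z|^{2t}\le e^{2\ell|u|}.$$

With $M=n+6\ell$, Skoda's bound and (11) therefore imply

$$\sum_{i,t}|h_{i,t}|^2\int_{\mathbb R}e^{2tu-2M|u|}du\le\frac{128}{\ell}\|F\|_2^2 .$$

The integral is infinite for $|t|\ge M$, so those coefficients vanish. For $|t|<M$ it equals $M/(M^2-t^2)\ge1/M$. Since $M\le7n$, the proposition follows. ∎

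### A.3 Proof of Theorem 2.1

Write $\kappa=\kappa_{m,n}$. Suppose first that $m<7$, so that $\kappa^2\ge(2n+1)/13$. If $s=0$, take $\mathcal S=\{0\}$. Otherwise take any $\mathcal S_q$ with $\deg q=2n+1$.

Now let $m\ge7$ and $\ell=\lfloor m/7\rfloor$. Let $J$ consist of the point $n-\ell$ and the points $-(n-\ell)+j(2m+1)$, $j\ge0$, that lie in $D_{n-\ell}$. Then

$$|J|\le3\kappa^2,\qquad J+D_m\supset D_{n+6\ell}.$$

Define

$$V=\{p\in\mathbb C_\ell(\mathbb Z):\ (z^ap,v)=0\text{ for all }a\in J\text{ and }v\in Y\}.$$

Its codimension is at most $3\kappa^2s$. Proposition A.1 gives a polynomial $q$ with $\deg q\le C\kappa^4s$, and we set $\mathcal S=\mathcal S_q$.

For each $a\in J$, the polynomials $\sqrt{2\ell+1}\,z^ap_i$ are orthonormal in $\mathbb C_n(\mathbb Z)$ and annihilate $Y$. By Bessel's inequality,

$$\sum_i|(z^{a+\tau}p_i,x)|^2\le\frac{\operatorname{dist}_n^2(\Delta^{-\tau}x,Y)}{2\ell+1}.$$

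Let $F\in\mathbb C_n(\mathbb Z)$ be a multiple of $q$ with $\|F\|_2\le1$. Proposition A.1 and Cauchy–Schwarz give

$$|(F,x)|^2=\Big|\sum_i\sum_{t\in D_{n+6\ell}}h_{i,t}\,(z^tp_i,x)\Big|^2\le\frac{Cn}{\ell}\cdot\frac{|J|}{2\ell+1}\sum_{\tau\in D_m}\operatorname{dist}_n^2(\Delta^\tau x,Y).$$

Since $\ell\asymp m$, (3) follows from (2). ∎

### A.4 Proofs of Theorem 2.2 and Corollary 2.1

Let $Y$ be the span of the right singular vectors of $I-\Phi$ with singular values below $1/2$. On $Y$ we have $\|\Phi v\|_2\ge\|v\|_2/2$, so $\dim Y\le4\|\Phi\|_F^2$. Also,

$$\operatorname{dist}_n(x,Y)\le2\|(I-\Phi)x\|_{n,2}\qquad\text{for every }x.$$

Theorem 2.1 now bounds both the variance and the bias of $\Pi_{\mathcal S}$, which proves Theorem 2.2.

The first two claims of Corollary 2.1 follow from (3) and (4) with $m=n$, because $\mathcal X$ contains all shifts of its elements.

For the third claim, split $D_{3n+1}$ into three translates of $D_n$ and use the given estimator on each. The resulting estimator $\Phi'$ has risk at most $3\sigma^2R$ on $\mathcal X$. In particular, $\|\Phi'\|_F^2\le3R/2$. Theorem 2.2 gives $\dim\mathcal S\le CR$ and $\operatorname{dist}^2_{3n+1}(x,\mathcal S)\le C\sigma^2R$ for all $x\in\mathcal X$. ∎

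## B Proofs for simple signals

### B.1 Proof of Theorem 3.1

Put $M=2n+1$ and $f=1-\check\phi$. We construct $q$ so that $F/f$ has exponentially decaying coefficients whenever $q\mid F$.

**1°.** For $G\in\mathbb C_n(\mathbb Z)$ and $j\in\mathbb Z$, write

$$G[w]=G(e^{2\pi iw/M}),\qquad a_j(G)=\sup_{w\in\mathbb C}|G[w]|\,e^{-4|w-j|}.$$

The sequence $a_j(G)$ has period $M$. We claim that

$$\sum_{j=1}^Ma_j(G)^2\le CM\|G\|_2^2 .\tag{12}$$

The mean value inequality on unit discs gives $a_j(G)^2\le C\int_{\mathbb C}|G[w]|^2e^{-8|w-j|}dA$. For $w=\xi+i\eta$ we have

$$\sum_{j\in\mathbb Z}e^{-8|w-j|}\le Ce^{-7|\eta|},\qquad\int_0^M|G[\xi+i\eta]|^2d\xi\le Me^{2\pi|\eta|}\|G\|_2^2 .$$

Summing over $j$, and using periodicity and $2\pi<7$, gives (12).

**2°.** Call $j$ *good* if $a_j(\check\phi)\le e^{-8}/2$, and *bad* otherwise. By (12), one period contains at most $CM\|\phi\|_2^2$ bad indices. If all indices are bad, any $\mathcal S_q$ with $\deg q=M$ proves the theorem. So assume that good indices exist. For a good $j$,

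$$|f[w]|\ge\tfrac12\quad\text{if }|w-j|\le2,\qquad|f[w]|\le2e^{4|w-j|}\quad\text{for all }w.\tag{13}$$

Let $j+1,\dots,j+b$ be a maximal run of bad indices, and put $R=b+2$. By (13) and Jensen's formula at radius $4R$, the function $f[w]$ has at most $CR$ zeros in the disc $|w-j|<2R$. Let $B$ be the Blaschke product of this disc with these zeros.

The quotient $f[w]/B(w)$ has no zeros in the disc. Its modulus is at most $2e^{8R}$ there, and at least $1/2$ at the center. Harnack's inequality for $\log(2e^{8R}/|f/B|)$ gives

$$|f[w]/B(w)|\ge e^{-16R}/32,\qquad|w-j|\le R.$$

Suppose that $F\in\mathbb C_n(\mathbb Z)$ is such that $F[w]$ vanishes at the zeros of $B$, with multiplicity, and to order $40R$ at $j$. The Schwarz lemma gives $|F[w]/B(w)|\le2^{-40R}e^{8R}a_j(F)$ for $|w-j|\le R$. Hence

$$|F[w]/f[w]|\le32\,e^{24R}\,2^{-40R}a_j(F)\le a_j(F)/R,\qquad|w-j|\le R.\tag{14}$$

**3°.** For each run in one period, take a factor $z-e^{2\pi iw/M}$ for every zero $w$ required above, with multiplicity. Let $q$ be the product of all these factors. Then $q(0)\ne0$ and $\deg q\le CM\|\phi\|_2^2$.

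Let $F\in\mathbb C_n(\mathbb Z)$ be a multiple of $q$, and put $g=F/f$. Cover the strip $|\eta|\le1$ by the rectangles $|\xi-j|\le\frac12$, $j\in\mathbb Z$. On the rectangle of a good $j$, (13) gives $|g[w]|\le Ca_j(F)$. The rectangles of a run lie in the disc of (14) and have total area at most $2R$. So $g[w]$ is holomorphic in the strip, and by (12),

$$\int_{-1}^1\int_0^M|g[\xi+i\eta]|^2\,d\xi\,d\eta\le CM\|F\|_2^2 .$$

In terms of the Laurent coefficients of $g$, the left-hand side is

$$M\sum_t|g_t|^2\int_{-1}^1e^{-4\pi t\eta/M}d\eta\ \ge\ \frac M2\sum_t|g_t|^2e^{2\pi|t|/M}.$$

Since $M\le3n$, we get $\sum_t|g_t|^2e^{2|t|/n}\le C\|F\|_2^2$.

The growth condition on $x$ now justifies the identity

$$(F,x)=\sum_tg_t\,(z^tf,x)=\sum_tg_t\,(x_t-[\phi*x]_t).$$

Cauchy–Schwarz and (2) give (5) with $\mathcal S=\mathcal S_q$. ∎

### B.2 Proof of Corollary 3.1

Apply (5) to the signal $x'$ that equals $x$ on $D_{kn+m}$ and vanishes elsewhere. By (1), the terms with $|t|\le kn$ contribute at most $C\kappa_{m,n}^2\sigma^2\theta^2\rho^2$. Since $\|\phi\|_1\le\rho$, the other terms contribute at most $e^{-2k}(1+\rho)^2\|x'\|_2^2$. ∎

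### B.3 Proof of Theorem 3.2

Put $\epsilon^2=k\rho^2/s\le1/4$. The form $\|\check\phi F\|_2^2$ on $\mathbb C_{km}(\mathbb Z)$ has trace

$$(2km+1)\|\phi\|_2^2\le k\rho^2 .$$

So at most $s$ of its eigenvalues are $\ge\epsilon^2$. The form $\epsilon^2\|F\|_2^2-\|\check\phi F\|_2^2$ is unchanged when $F$ is multiplied by $z$. Identifying $\mathbb C_{km}(\mathbb Z)$ with $\mathcal P_{2km}$, Lemma A.1 gives $q$ with $q(0)\ne0$ and $\deg q\le s$ such that

$$\|\check\phi F\|_2\le\epsilon\|F\|_2\qquad\text{whenever }F\in\mathbb C_{km}(\mathbb Z)\text{ and }q\mid F.$$

Let $F\in\mathbb C_m(\mathbb Z)$ be a multiple of $q$ with $\|F\|_2\le1$. Then $F^{(j)}=\check\phi^jF$ is a multiple of $q$ in $\mathbb C_{(j+1)m}(\mathbb Z)$. By induction, $\|F^{(j)}\|_2\le\epsilon^j$ for $j\le k$. Telescoping gives

$$(F,x)=\sum_{j=0}^{k-1}(F^{(j)},x-\phi*x)+(F^{(k)},x).$$

By (1), $\|x-\phi*x\|_{(j+1)m,2}\le\sigma\theta\rho\sqrt{j+1}$ for $j<k$. Since $\sum_{j\ge0}2^{-j}\sqrt{j+1}<3$, (6) follows from (2). ∎

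### B.4 Proof of Theorem 3.3

The signal will be a train of narrow pulses, each much larger than the one before. A small filter can then read each pulse from the next.

**1°.** Put $\gamma=1/(2k+4)$. Choose an integer $K=K(k)$ such that

$$4K^{-2}+2\gamma^{-2}K^{-2\gamma}\le\tfrac14 .$$

Set

$$T=\lceil(1-\gamma)m\rceil,\qquad r=4K^2s,\qquad\lambda=K\sqrt r/\rho\ge K,\qquad t_0=\lceil m/2\rceil .$$

Then $5m/6\le T\le m$, and $r\le T$ if $c_k\le1/(5K^2)$. Define

$$d_v=\sum_{j=0}^{r-1}e^{2\pi ijv/T},\qquad x_t=\lambda^{(t-t_0)/T}d_{t-t_0},\qquad\Sigma=\sum_{-\infty<v\le(1-\gamma)T}\lambda^{2v/T}|d_v|^2 .$$

The sum of $|d_v|^2$ over a period is $rT$, so the terms with $v<0$ contribute at most $2rT$ to $\Sigma$.

For $0\le v\le(1-\gamma)T$, convexity gives $\lambda^{v/T}\le1+2\lambda^{1-\gamma}v/T$. In the same range, the bound $|d_v|\le1/|\sin(\pi v/T)|$ gives $v|d_v|/T\le1/(2\gamma)$. Hence $\lambda^{v/T}|d_v|\le|d_v|+\lambda^{1-\gamma}/\gamma$. By the choice of $K$, and since $\rho\ge1$,

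$$\Sigma\le T\left(4r+2\gamma^{-2}\lambda^{2-2\gamma}\right)\le\frac{T\lambda^2\rho^2}{4}\le\frac{K^2mr}{4}.\tag{15}$$

**2°.** Define $\phi\in\mathbb C_m(\mathbb Z)$ by

$$\phi_{-u}=T^{-1}\lambda^{-u/T}\,\overline{d_u},\qquad m-T<u\le m,$$

with all other entries zero. By orthogonality over a period, $\phi$ reproduces each sequence $\lambda^{t/T}e^{2\pi ijt/T}$ with $0\le j<r$. So $\phi*x=x$ on $\mathbb Z$.

Every $u$ in this range is at least $\gamma T$. Substituting $v=T-u$ and using (15),

$$\|\phi\|_2^2\le\frac{\Sigma}{T^2\lambda^2}\le\frac{\rho^2}{4T}\le\frac{\rho^2}{2m+1}.$$

Thus $x$ is $(m,n,\rho,0)$-simple for every $n$.

The choice of $\gamma$ gives $(k+1)m-t_0\le(k+1-\gamma)T$. By periodicity of $d_v$ and (15),

$$\|x\|_{(k+1)m,2}\le\lambda^k\sqrt\Sigma\le\tfrac12K\lambda^k\sqrt{mr}.\tag{16}$$

**3°.** Let $\tilde x$ lie in a shift-invariant subspace of dimension at most $s$, and put $\delta=\|x-\tilde x\|_{m,2}$. With $\ell=\lfloor m/2\rfloor$, form the matrices

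$$X=[x_{t_0+a-b}]_{a,b=0}^{\ell},\qquad\tilde X=[\tilde x_{t_0+a-b}]_{a,b=0}^{\ell}.$$

Their columns are slices of shifts of $x$ and of $\tilde x$, so their ranks are at most $r$ and $s$. Moreover,

$$\operatorname{Tr}X=(\ell+1)r,\qquad\|X\|_F^2\le(\ell+1)\Sigma,\qquad\|X-\tilde X\|_F^2\le(\ell+1)\delta^2 .$$

Let $\Pi$ be the orthogonal projector onto the range of $\tilde X$. The matrix $(I-\Pi)X=(I-\Pi)(X-\tilde X)$ has rank at most $r$. Hence

$$(\ell+1)r\le|\operatorname{Tr}\Pi X|+|\operatorname{Tr}(I-\Pi)X|\le\sqrt{\ell+1}\,\big(\sqrt{s\Sigma}+\sqrt r\,\delta\big).$$

Using $\ell+1\ge m/2$, (15) and $r=4K^2s$, we obtain

$$\delta\ge\sqrt{mr/2}-\sqrt{mr}/4\ge\sqrt{mr}/4 .$$

Since $\lambda=2K^2\sqrt s/\rho$, comparison with (16) proves (7). ∎

## C Why averaging does not prove Theorem 2.1

On a cycle, the analogue of Theorem 2.1 is elementary. The average of the cyclic shifts of the projector onto $Y$ is a circulant matrix whose eigenvalues lie in $[0,1]$ and sum to $s$. Keeping the frequencies with eigenvalue above $1/2$ gives (3) with dimension $2s$ and constant 2.

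On an interval, the same averaging gives a two-sided filter with $\rho^2=O(s)$. This is the Christoffel filter of [Ost24]. Theorem 3.3 shows that the existence of such a filter cannot by itself give a bound free of the size of $x$. The proof in Appendix A keeps all the annihilators of $Y$ and controls them on the whole punctured plane. This is how it accounts for rapidly growing and decaying signals.
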